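\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Pn}{\mathcal{P}_n}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vs}{\varsigma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\om}[1]{\langle #1\rangle}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}

\title{Certifying multiple roots by inexact\\ greatest common divisors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The multiplicities of an inexact polynomial $p$ are commonly identified from an approximate GCD of $p$ and $p'$. We determine how close to a polynomial with few distinct roots such a computation proves $p$ to be. Let $p$ be monic of degree $n$ with roots in the unit disc, let $2\le k<n$, and put $m=n-k$. A GCD of degree $m$ with residual $\eps$ places $p$ within $C\eps^{\alpha}$ of a polynomial with at most $k$ distinct roots, where $C$ depends only on $n$ and $\alpha=\min\{1,3/(m+1)\}$. This exponent is the best possible. We also find the best exponent for the smallest singular value of the Sylvester discriminant matrix, and for the whole recursion of GCDs in Zeng's root-finder. The recursion has an exponent of at least $3/(2k-1)$, whatever the multiplicities, while Yun's recursion always has exponent one. Finally, for fixed even $k$ and large $n$, we construct polynomials of norm about one whose GCD residual is below every power of $1/n$, although each polynomial of degree at most $n$ within $1/(4\sqrt{n+1})$ of them has at least $n^{\gamma}$ distinct roots. Here $\gamma$ is any prescribed number below $k/(k+1)$.
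\end{abstract}

\section{Introduction}

In this paper, we establish sharp backward error bounds for the tests by which root multiplicities are identified in numerical computation.

Following an insight of Kahan \cite{kahan}, Zeng \cite{zeng05} showed that multiple roots can be computed accurately from inexact coefficients once their multiplicities are known. His Algorithm II obtains the multiplicities from Gauss's recursion
\begin{equation}\label{gauss}
u_0=p,\qquad u_j=GCD(u_{j-1},u_{j-1}'),\qquad v_j=u_{j-1}/u_j .
\end{equation}
In exact arithmetic, $d_j=\deg v_j$ counts the roots of multiplicity at least $j$. In floating point arithmetic, each $d_j$ is proposed when a Sylvester matrix has a small singular value, and it is accepted when the refined GCD has a small residual.

A small residual says that the {\em pair} $(p,p')$ is near a pair with a common factor. The second member of that pair need not be the derivative of the first. We therefore ask:
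\begin{quote}
{\em If $p$ passes these tests with tolerance $\eps$, how far can it be from a polynomial that passes them exactly?}
\end{quote}
The distance can be much larger than $\eps$. The polynomial $p=\sum_{i=0}^{70}2^{-i}x^{70-i}$ and its derivative have an approximate GCD of degree $68$ with residual below $10^{-17}$, which suggests two distinct roots. Yet no monic polynomial with two distinct roots lies within $10^{-2}$ of $p$ (\S\ref{sec:70}). The reason is that $p'/p$ is close, on the unit circle, to $71/x-1/(x-\frac12)$. The tests detect two poles, but they hardly notice that the ``multiplicities'' are $71$ and $-1$.

Our main results measure this effect exactly. Let $p$ be monic of degree $n$ with roots in the unit disc, let $k=d_1$ satisfy $2\le k<n$, and put $m=n-k$. For each test below, passing with tolerance $\eps$ bounds the distance by $C\eps^{\alpha}$, and no larger $\alpha$ is valid.
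\begin{center}\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|l|}\hline
test & best exponent $\alpha$ & \\ \hline
smallest singular value & $\min\{\frac{3}{m+3},\frac{k+1}{n+k-1}\}$ & Theorem \ref{thm:svd}\\
the same, when $p$ has real roots & $\frac{k+1}{2k}$ & Theorem \ref{thm:svd}\\
residual of one GCD & $\min\{1,\frac{3}{m+1}\}$ & Corollary \ref{cor:one}\\
all residuals of (\ref{gauss}), $d_2\ge d_3\ge\cdots$ & $3/\max\{3,\,d_2+1,\,d_2+d_3-1\}$ & Theorem \ref{thm:main}\\
all residuals of Yun's recursion & $1$ & Theorem \ref{thm:yun}\\ \hline
\end{tabular}
\end{center}

A single GCD thus has an accuracy barrier of its own, which worsens with the degree. The later steps of (\ref{gauss}) are not needed for counting distinct roots in exact arithmetic, but numerically they remove the degree from the exponent. They give a linear bound precisely when at most two multiple roots are reported. Yun's recursion \cite{yun} is equivalent to Gauss's in exact arithmetic, and gives a linear bound in every case.

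The constants $C$ depend on $n$, and our proofs do not make them explicit. In \S\ref{sec:large} we let $n$ grow instead, and show that a single GCD can miscount the distinct roots by a power of $n$. For instance, it can indicate two distinct roots when every polynomial of degree at most $n$, within a relative distance of order $n^{-1/2}$, has at least $n^{0.66}$ of them.

These are worst-case statements about what the acceptance tests certify. They do not depend on how the approximate GCDs are found, and they do not describe the iterates of a particular code.

\section{Preliminaries}

\subsection{Notations}

The norm $\|p\|$ is the 2-norm of the coefficient vector. Weights that are bounded above and below would affect only the constants. The set of monic polynomials of degree $n$ with roots in the closed unit disc is $\Pn$. Distances are taken among monic polynomials of the same degree, and $\Delta_k$ consists of those with at most $k$ distinct roots. For positive integers $\ell=[\ell_1,\dots,\ell_k]$, the {\em pejorative manifold with $k$ parts} is
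\[ \Pi_\ell=\Big\{\prod_{i=1}^k(x-z_i)^{\ell_i}\ \Big|\ \mathbf z\in\C^k\Big\}. \]
The $z_i$ may coincide, so that $\Pi_\ell$ is closed and $\Delta_k$ is the union of these sets when $k\le n$.

For monic $p$, we write $T_p(f)$ for the sum of $f(z)$ over the roots of $p$ with multiplicity, and $\sigma_a(p)=T_p(x^a)$ for the power sums. The polynomial $p^{[t]}(x)=t^{\deg p}p(x/t)$ has the roots of $p$ multiplied by $t$. The remainder of $f$ upon division by $p$ is $f\bmod p$. Taking the proper part of $vp'/p$ gives
\begin{equation}\label{series}
\frac{vp'\bmod p}{p}=\sum_{a\ge0}T_p(vx^a)\,x^{-a-1}.
\end{equation}

\subsection{Basic definitions and lemmas}

The smallest singular value of the $k$-th Sylvester discriminant matrix of \cite{zeng05} is
\[ \vs_k(p)=\min\big\{\|vp'-wp\|\ \big|\ \deg v\le k,\ \deg w<k,\ \|v\|^2+\|w\|^2=1\big\}. \]

\begin{definition}
Let $d=(d_1,\dots,d_s)$, $s\ge2$, be positive integers with sum $n$, and let $p$ be monic of degree $n$. The {\bf residual} of $p$ for $d$ is
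\[ \rho_d(p)=\inf\ \max_{1\le j<s}\big\|(u_jv_j-u_{j-1},\ u_jw_j-u_{j-1}')\big\|, \]
where $u_0=p$, and the infimum is over monic $u_j$ of degree $d_{j+1}+\dots+d_s$ and all $v_j,w_j$ with $\deg v_j\le d_j$ and $\deg w_j<d_j$.
\end{definition}

\begin{definition}
A {\bf chain} is a list $(v_1,\dots,v_s)$ of monic polynomials, possibly constant. It is {\bf exact} if every root of $v_{j+1}$ is a root of $v_j$ for all $j<s$. The set of products $v_1\cdots v_s$ of exact chains with degrees $d$ is denoted by $X_d$.
\end{definition}

A monic $u$ divides $(uv)'$ if and only if $v$ vanishes at all roots of $u$. Hence $X_d$ consists of the polynomials that pass the tests with no error, and
\begin{equation}\label{easy}
\rho_d(p)\le (n+1)\dist(p,X_d).
\end{equation}
For a single GCD we have $X_{(k,m)}=\Delta_k$. If $d$ is nonincreasing, $X_d$ contains the manifold whose multiplicities are read off from $d$. It can contain others, because a residual does not show that a common divisor is the greatest one. For example, $x^3(x-1)\in X_{(2,2)}$.

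\begin{lemma}\label{lem:union}
If $d_1\ge1$, then $X_d$ is a union of pejorative manifolds with $d_1$ parts.
\end{lemma}

{\em Proof.} Take an exact chain and replace the $d_1$ roots of $v_1$ by independent variables. For each distinct root $z$ of $v_1$, select one of the variables that replaced it, and substitute that variable for $z$ throughout $v_2,\dots,v_s$. The chain is exact for all values of the variables. \qed

The next lemma says that a polynomial can be projected onto $\Pi_\ell$ without changing its first $k$ coefficients, at the cost of a constant factor. The constant does not deteriorate when roots collide. The underlying property of the tangent spaces is familiar from the study of real Vandermonde mappings by Arnold and Kostov \cite{arnold,kostov}.

\begin{lemma}\label{lem:proj}
Let $\ell$ have $k$ parts and sum $n$.
\begin{itemize}
\item[\em (a)] The map $\Phi(\mathbf z)=(\sum_i\ell_iz_i^a)_{a=1}^k$ from $\C^k$ to $\C^k$ is proper and surjective.
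\item[\em (b)] Let $p$ be monic of degree $n$, let $q\in\Pi_\ell$, and let $\|p\|,\|q\|\le B$. Then there is $\hat q\in\Pi_\ell$ with $\deg(p-\hat q)<n-k$ and $\|p-\hat q\|\le C(n,B)\|p-q\|$.
\end{itemize}
\end{lemma}

{\em Proof.} If $\Phi(\mathbf z)=0$, group the equal nonzero entries of $\mathbf z$. Their total weights are positive and solve a nonsingular homogeneous Vandermonde system, so there are no such entries. Since the components of $\Phi$ are homogeneous and vanish together only at $0$, the map $\Phi$ is finite. Thus it is proper and surjective, and it is an unbranched covering over the complement of a proper algebraic subset $H\subset\C^k$.

For (b), Newton's identities show that on bounded sets the coefficients and the power sums $\sigma_1,\dots,\sigma_n$ are Lipschitz functions of each other, and that the first $k$ of either determine the first $k$ of the other. Let $\mathbf z$ be a root vector of $q$, and $\mathbf y=(\sigma_1(p),\dots,\sigma_k(p))$.

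Suppose first that the segment from $\Phi(\mathbf z)$ to $\mathbf y$ misses $H$. It lifts to a smooth path from $\mathbf z$ to some $\hat{\mathbf z}$, and this path is bounded by (a). Along the path, write $x^{a-1}\bmod\prod_i(x-z_i)=\sum_{b=1}^kc_{ab}x^{b-1}$. The $c_{ab}$ are polynomials in the $z_i$, hence bounded for $a\le n$. The power sums $\sigma_a=\sum_i\ell_iz_i^a$ satisfy
\[ \dot\sigma_a=a\sum_i\ell_i\dot z_iz_i^{a-1}=\sum_{b=1}^k\frac ab\,c_{ab}\,\dot\sigma_b . \]
Therefore each $\sigma_a$, $a\le n$, changes by at most $C\|\mathbf y-\Phi(\mathbf z)\|\le C'\|p-q\|$. The polynomial $\hat q$ with root vector $\hat{\mathbf z}$ has the required properties.

In general, move $\mathbf z$ slightly so that $\Phi(\mathbf z)\notin H$. The rays from $\Phi(\mathbf z)$ that meet $H$ fill a set of real dimension at most $2k-1$, so the segment misses $H$ after an arbitrarily small change of $\mathbf y$. Now pass to a limit of the bounded vectors $\hat{\mathbf z}$. \qed

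All our examples for the sharpness of exponents come from the following lemma. We call a monic $P$ of degree greater than $j$ {\em $j$-remote} if no $Q\in\Delta_j$ of the same degree satisfies $\sigma_a(Q)=\sigma_a(P)$ for $1\le a\le j+1$.

\begin{lemma}\label{lem:ex}
Let $P$ and $V$ be monic, and let $t\to0^+$.
\begin{itemize}
\item[\em (a)] If $T_P(Vx^a)=0$ whenever $a+\deg V<N$, then $V^{[t]}(P^{[t]})'\bmod P^{[t]}=O(t^N)$.
\item[\em (b)] If $P$ is $j$-remote, and $g$ is monic of degree $k-j$ with simple nonzero roots, then $\dist(gP^{[t]},\Delta_k)\ge c\,t^{j+1}$ for some $c>0$.
\item[\em (c)] If $\deg P\ge3$ and $\sigma_1(P)=\sigma_2(P)=\sigma_3(P)$ is not an integer, then $P$ is $2$-remote.
\end{itemize}
\end{lemma}

{\em Proof.} Assertion (a) follows from (\ref{series}), since $T_{P^{[t]}}(V^{[t]}x^a)=t^{a+\deg V}T_P(Vx^a)$.

If (b) fails, there are $q\in\Delta_k$ with $\|q-gP^{[t]}\|=o(t^{j+1})$ along a sequence $t\to0$. Multiplication of monic polynomials is a local diffeomorphism at the coprime pair $(g,x^{\deg P})$. Hence $q=\tilde g\tilde q$ with $\tilde g\to g$ and $\|\tilde q-P^{[t]}\|=o(t^{j+1})$. The factor $\tilde g$ has $k-j$ distinct roots that are not roots of $\tilde q$, so $\tilde q\in\Delta_j$. The first $j+1$ power sums of $\tilde q^{[1/t]}$ tend to those of $P$, and its roots are bounded by Lemma \ref{lem:proj}(a). A limit of these polynomials contradicts remoteness.

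For (c), suppose $Q\in\Delta_2$ has the same three power sums. Let $b=x\prod(x-y)$, the product being over the distinct roots $y\ne1$ of $Q$. Then $\deg b\le3$ and $b(0)=0$, so $T_Q(b)=\sigma_1(P)b(1)$. But $T_Q(b)$ is an integer multiple of $b(1)\neq0$. \qed

\subsection{Orders of magnitude}

Roots can form clusters within clusters. To handle all scales together, we apply the standard ultrapower construction to a sequence of supposed counterexamples.

Fix a nonprincipal ultrafilter on the positive integers. Let $K$ be the set of complex sequences, two being identified if they agree on a member of the ultrafilter. Then $K$ is an algebraically closed field. The bounded sequences form a subring $\Oo$. Each $a\in\Oo$ has a limit in $\C$ along the ultrafilter, which we call its {\em limit}.

The {\em order of magnitude} $\om a$ of $a\in K$ is its class modulo the units of $\Oo$, with $\om a\le\om b$ when $a\in b\Oo$. These classes are totally ordered, and
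\[ \om{ab}=\om a\om b,\qquad \om{a+b}\le\max\{\om a,\om b\}. \]
Nonzero constants have order $1$, and $\om a<1$ means that $a\in\Oo$ has limit $0$. For $\lambda>0$, the power $\om a^\lambda$ is the order of the sequence $(|a_i|^\lambda)$.

For $f\in K[x]$, let $\om f$ be the largest order of a coefficient, which is also the order of $(\|f_i\|)$. Gauss's lemma gives $\om{fg}=\om f\om g$. A monic $f\in\Oo[x]$ has its roots in $\Oo$, and reduction modulo $f$ does not increase orders. We write $f=\prod_{c\in\C}f_c$, where the monic factor $f_c$ collects the roots with limit $c$.

For a nonempty finite union $X$ of pejorative manifolds, let $\delta(f,X)$ be the order of the sequence $(\dist(f_i,X))$. Equivalently, it is the least $\om{f-q}$ over sequences $q$ in $X$. It is at most $1$, and it is unchanged by a translation $x\mapsto x+y$ with $y\in\Oo$.

\begin{lemma}\label{lem:scale}
Let $X$ be a nonempty union of pejorative manifolds with $j$ parts. For monic $F\in\Oo[x]$ and $0\ne t\in\Oo$,
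\[ \delta(F^{[t]},X)\le\om t^{j+1}\,\delta(F,X). \]
\end{lemma}

{\em Proof.} Apply Lemma \ref{lem:proj}(b) to each $F_i$ and a nearest point of $X$. This gives a sequence $Q$ in $X$ with $\om{F-Q}\le\delta(F,X)$ and $\deg(F-Q)<\deg F-j$. Passing to $F^{[t]}-Q^{[t]}$ multiplies each nonzero coefficient by $t^a$ for some $a\ge j+1$. \qed

For $f,g\in\Oo[x]$ with $f$ monic, put
\[ \E(f,g)=\om{gf'\bmod f}. \]
This quantity is also at most $1$ and invariant under translation. It is $0$ when $f=1$.

\begin{lemma}\label{lem:E}
Let $f,g,b\in\Oo[x]$, with $f$ monic of degree $r\ge1$.
\begin{itemize}
\item[\em (a)] $\om{T_f(gb)}\le\E(f,g)=\max_{0\le a<r}\om{T_f(gx^a)}$.
\item[\em (b)] $\E(f,1)=1$, and $\E(f,x-y)=\om{f-(x-y)^r}$ for $y\in\Oo$.
\item[\em (c)] If $\om{b(z)}=1$ at every root $z$ of $f$, then $\E(f,gb)=\E(f,g)$.
\item[\em (d)] If $g$ is monic, then $\E(f_c,g_c)\le\E(f,g)$ for each $c\in\C$.
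\end{itemize}
\end{lemma}

{\em Proof.} The series $x^{-r}f$ is a unit of $\Oo[[1/x]]$. By (\ref{series}), every $T_f(gx^a)$ is therefore an $\Oo$-linear combination of the coefficients of $gf'\bmod f$, and these coefficients are $\Oo$-linear combinations of the $T_f(gx^a)$ with $a<r$. This proves (a).

In (b), the leading coefficient of $f'$ is $r$. For the second statement we may take $y=0$. Then $xf'\bmod f=xf'-rf$, whose coefficients are nonzero integer multiples of those of $f-x^r$.

In (c), the resultant $\prod b(z)$ is a unit of $\Oo$, so $b$ is invertible in $\Oo[x]/(f)$. Finally, $gf'\equiv g_cf_c'\,(g/g_c)(f/f_c)$ modulo $f_c$, and (d) follows from (c). \qed

\section{The residuals of the GCD recursion}\label{sec:gcd}

\subsection{Remarks on previous work}

Squarefree factorization by approximate GCDs goes back to Sasaki and Noda \cite{sasaki}. The regularization theories of Zeng \cite{zeng11} and of Wu and Zeng \cite{wu} prove that numerical GCDs and factorizations are Lipschitz continuous when the data are sufficiently close to a fixed exact problem. The neighborhood and the constant depend on that problem. Our bounds are uniform on $\Pn$, and do not presuppose a nearby polynomial with the reported structure.

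It is known that an approximate GCD of $p$ and $p'$ is not the same as a nearby polynomial with multiple roots. The latter is sought directly by optimization in \cite{kaltofen,zhi}, and Nagasaka \cite{nagasaka} shows that the known approaches are not enough to detect the nearest squarefree part within a given tolerance. That {\em some} power of the residual bounds the distance is an instance of the \L ojasiewicz inequality. We are not aware of an earlier determination of that power.

\subsection{The backward error bound}

\begin{theorem}\label{thm:main}
Let $d=(d_1,\dots,d_s)$ have sum $n$, with $s\ge2$, $d_1\ge2$ and $d_2\ge\dots\ge d_s\ge1$. Put $d_3=0$ if $s=2$, and
\[ \lambda=\tfrac13\max\{3,\ d_2+1,\ d_2+d_3-1\}. \]
There is a constant $C$, depending only on $n$, such that
\begin{equation}\label{main}
\dist(p,X_d)\le C\,\rho_d(p)^{1/\lambda}\qquad\mbox{for all } p\in\Pn .
\end{equation}
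No larger exponent is valid, even with $X_d$ replaced by the larger set $\Delta_{d_1}$.
\end{theorem}

If $k=d_1\ge d_2$, as in the exact recursion, then $1/\lambda\ge3/(2k-1)$. Taking $d=(k,m)$ instead gives the result for one GCD.

\begin{cor}\label{cor:one}
Let $2\le k<n$ and $m=n-k$. For all $p\in\Pn$,
\[ \dist(p,\Delta_k)\le C(n)\,\rho_{(k,m)}(p)^{\min\{1,\,3/(m+1)\}}, \]
and no larger exponent is valid.
\end{cor}

The proof compares two rates. When a cluster is shrunk by a factor $t$, its distance from the exact chains is multiplied by at most $t^{h_1+1}$, where $h_j$ is the number of roots of $v_j$ in the cluster. Its residual is multiplied by at least $t^N$, where $N=\max_j(h_j+h_{j+1}-1)$.

For a chain $\mathbf v=(v_1,\dots,v_s)$ in $\Oo[x]$ with degrees $h=(h_1,\dots,h_s)$, put
\[ u_j=v_{j+1}\cdots v_s,\qquad E(\mathbf v)=\max_{1\le j<s}\E(u_j,v_j). \]
The first lemma is the reason that the multiplicities do not enter the exponent.

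\begin{lemma}\label{lem:few}
$E(\mathbf v)=\max\{\om{T_{u_j}(v_jx^a)}\mid 1\le j<s,\ 0\le a<h_{j+1}\}$, an empty maximum being $0$.
\end{lemma}

{\em Proof.} Call the right side $E'$. Lemma \ref{lem:E}(a) gives $E'\le E(\mathbf v)$. We show $\E(u_j,v_j)\le E'$ by downward induction, starting from $u_s=1$. For $b\in\Oo[x]$, write $b=v_{j+1}b_1+b_2$ with $\deg b_2<h_{j+1}$. Since $u_j=v_{j+1}u_{j+1}$,
\[ T_{u_j}(v_jb)=T_{u_{j+1}}(v_{j+1}v_jb_1)+T_{u_j}(v_jb_2). \]
The first term has order at most $E'$ by induction, and the second by the definition of $E'$. \qed

We call $h$ {\em gap-free} if $h_j=0$ implies $h_{j+1}=0$. In that case $X_h$ contains all powers $(x-y)^{h_1+\dots+h_s}$.

\begin{lemma}\label{lem:chain}
If $h$ is gap-free and $h_j\le d_j$ for all $j$, then $\delta(u_0,X_h)^\lambda\le E(\mathbf v)$.
\end{lemma}

{\em Proof.} We use induction on $\deg u_0$. The assertion is trivial if $E(\mathbf v)=1$, or if $u_0$ has at most one distinct root. Otherwise one of the following cases applies.

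{\em Case 1: $h_1=1$.} Write $v_1=x-y$. By Lemma \ref{lem:E}(b),
\[ \delta(u_0,X_h)\le\om{u_0-(x-y)^{\deg u_0}}=\E(u_1,v_1)\le E(\mathbf v). \]
This suffices because $\lambda\ge1$.

{\em Case 2: the roots of $u_0$ have at least two limits.} For each limit $c$, form the chain $\mathbf v_c=((v_1)_c,\dots,(v_s)_c)$. Lemma \ref{lem:E}(d) gives $E(\mathbf v_c)\le E(\mathbf v)<1$. The degrees of $\mathbf v_c$ are gap-free, since a gap would force $E(\mathbf v_c)=1$ by Lemma \ref{lem:E}(b). By induction, there is an exact chain with the same degrees whose product $q_c$ satisfies $\om{(u_0)_c-q_c}^\lambda\le E(\mathbf v)$. The termwise product of these chains is exact with degrees $h$, and
\[ \Big\langle u_0-\prod_cq_c\Big\rangle\le\max_c\om{(u_0)_c-q_c}. \]

{\em Case 3: $h_1\ge2$, and all roots have the same limit.} Translate one root to $0$, and let $t\ne0$ be a root of largest order. Write $v_j=V_j^{[t]}$ and $u_0=U_0^{[t]}$. The chain $\mathbf V$ lies in $\Oo[x]$, and both $0$ and $1$ are roots of $U_0$. So $\delta(U_0,X_h)^\lambda\le E(\mathbf V)$, either trivially or by Case 2.

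Let $N=\max_j(h_j+h_{j+1}-1)$. We claim that $N\le\lambda(h_1+1)$. For $j=1$, this follows from $h_2-2\le3(\lambda-1)\le(\lambda-1)(h_1+1)$. For $j\ge2$, we have $h_j+h_{j+1}-1\le d_2+d_3-1\le3\lambda$.

Scaling multiplies the trace $T_{U_j}(V_jx^a)$ by $t^{h_j+a}$, so Lemma \ref{lem:few} gives $E(\mathbf v)\ge\om t^NE(\mathbf V)$. By Lemmas \ref{lem:union} and \ref{lem:scale},
\[ \delta(u_0,X_h)^\lambda\le\om t^{\lambda(h_1+1)}\delta(U_0,X_h)^\lambda\le\om t^NE(\mathbf V)\le E(\mathbf v). \]
This completes the induction. \qed

{\em Proof of (\ref{main}).} If no constant works, there are $p_i\in\Pn$ and GCD triplets with largest residual $\eps_i$ such that $\dist(p_i,X_d)^\lambda>i\,\eps_i$. They define $p,u_j,v_j,w_j\in K[x]$, and the order $\eps$ of $(\eps_i)$ satisfies
\begin{equation}\label{contra}
\eps<\delta(p,X_d)^\lambda\le1 .
\end{equation}
Suppose $u_{j-1}\in\Oo[x]$, as is true for $j=1$. Then $\om{u_j}\om{v_j}=1$, and the coefficient of $x^{d_j}$ in $v_j$ differs from $1$ by order at most $\eps$. Since $u_j$ is monic, both factors have order $1$. It also follows that $\om{w_j}\le1$. Thus all the polynomials lie in $\Oo[x]$.

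For $j<s$, let $\tilde v_j$ be $v_j$ divided by its leading coefficient. Put $\tilde v_s=u_{s-1}$ and $\tilde u_j=\tilde v_{j+1}\cdots\tilde v_s$. Downward induction gives $\om{\tilde u_j-u_j}\le\eps$, and hence $\om{\tilde u_{j-1}'-\tilde u_jw_j}\le\eps$. As $\tilde u_{j-1}'\equiv\tilde v_j\tilde u_j'$ modulo $\tilde u_j$, we obtain $E(\tilde{\mathbf v})\le\eps$. Lemma \ref{lem:chain} and $\om{p-\tilde u_0}\le\eps$ now give $\delta(p,X_d)^\lambda\le\eps$, contradicting (\ref{contra}). \qed

{\bf Remark:} Only Case 3 loses in the exponent. If $d_1=1$, Case 1 gives a linear bound. The bound is also linear near any polynomial with exactly $d_1$ distinct roots: for a sequence tending to it, Case 2 produces $d_1$ nontrivial gap-free chains, and each must have $h_1=1$. The loss is therefore confined to neighborhoods of $\Delta_{d_1-1}$.

\subsection{Sharpness of the exponent}

We complete the proof of Theorem \ref{thm:main}. Let $g$ be monic of degree $d_1-2$ with simple nonzero roots in the unit disc, and let $V_1=x(x-1)$.

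Suppose first that $\lambda=1$. The polynomial $q=g\,(x-y)\,x^{n-d_1+1}$, with $y$ a further nonzero point of the disc, belongs to $X_d$. Replace the factor $x^r$, where $r=n-d_1+1\ge2$, by $x^{r-2}(x^2-t^2)$. The residual is then $O(t^2)$ by (\ref{easy}). Since $x^{r-2}(x^2-1)$ is $1$-remote, the distance to $\Delta_{d_1}$ is at least $ct^2$ by Lemma \ref{lem:ex}(b).

Now let $N=3\lambda\ge4$. We build a chain with degrees $(2,d_2,\dots,d_s)$ from unknowns $z_1,\dots,z_{N-1}$.
\begin{itemize}
\item[(i)] If $N=d_2+1$, put $V_j=\prod_{i\le d_j}(x-z_i)$ for $j\ge2$, and $H=V_2\cdots V_s$.
\item[(ii)] If $N=d_2+d_3-1>d_2+1$, define $V_j$ in the same way for $j\ge3$. Put $R=\prod_{d_3<i<N}(x-z_i)$, $V_2=V_1R$ and $H=RV_3\cdots V_s$.
\end{itemize}
In both cases $H=\prod_{i<N}(x-z_i)^{\ell_i}$ with all $\ell_i$ positive. By Lemma \ref{lem:proj}(a), the $z_i$ can be chosen so that
\[ \sigma_1(H)=\dots=\sigma_{N-1}(H)=\tfrac12 . \]
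In other words, $H$ imitates a root of multiplicity $\frac12$ at $x=1$. It follows that $T_H(f)=0$ for every multiple $f$ of $V_1$ of degree less than $N$.

Let $U_j=V_{j+1}\cdots V_s$. For $j=1$, and for $j=2$ in case (ii), the polynomial $V_j$ is a multiple of $V_1$, and $U_j$ differs from $H$ only in roots at which $V_j$ vanishes. Hence $T_{U_j}(V_jx^a)=T_H(V_jx^a)=0$ whenever $a+\deg V_j<N$. For the remaining $j$, the polynomial $V_j$ vanishes at all roots of $U_j$, so all these traces are zero.

Put $p_t=gU_0^{[t]}$, which lies in $\Pn$ for small $t$. Take $u_j=U_j^{[t]}$ for $j\ge1$, $v_1=gV_1^{[t]}$, and $v_j=V_j^{[t]}$ for $j\ge2$. Let $w_j$ be the quotient of $u_{j-1}'$ by $u_j$. Lemma \ref{lem:ex}(a) gives $\rho_d(p_t)=O(t^N)$.

On the other hand, $U_0$ equals $V_1H$ or $V_1^2H$, so its first three power sums are all $\frac32$ or all $\frac52$. By Lemma \ref{lem:ex}(b) and (c), $\dist(p_t,\Delta_{d_1})\ge ct^3$. No exponent above $3/N=1/\lambda$ is possible. \qed

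\subsection{Comparison with Yun's recursion}

Yun's recursion \cite{yun} starts from the cofactors $b_1=p/u$ and $c_1=p'/u$ of $u=GCD(p,p')$. It continues with
\[ a_j=GCD(b_j,\,c_j-b_j'),\qquad b_{j+1}=b_j/a_j,\qquad c_{j+1}=(c_j-b_j')/a_j, \]
and returns $\prod a_j^j$. Numerical methods built on the same identity appear in \cite{wu,zeng09}. Step $j$ selects the poles of $c_1/b_1$ whose residue is $j$, so this recursion does test that the multiplicities are positive integers.

\begin{theorem}\label{thm:yun}
Let $p\in\Pn$ and $s\le n$. Let $u,a_j,b_j$ be monic, with $\deg b_1=n-\deg u\ge1$ and $\deg b_j=\deg a_j+\deg b_{j+1}$. Let $\deg c_j<\deg b_j$, $b_{s+1}=1$ and $c_{s+1}=0$. Suppose that
\[ ub_1-p,\qquad uc_1-p',\qquad a_jb_{j+1}-b_j,\qquad a_jc_{j+1}-(c_j-b_j')\qquad(1\le j\le s) \]
have norms at most $\eps\le\eps_0(n)$. Then $q=\prod_ja_j^j$ has degree $n$, and $\|p-q\|\le C(n)\eps$.
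\end{theorem}

{\em Proof.} Monic factors of bounded monic polynomials are bounded, and so are quotients by them. Hence all the polynomials above are bounded in terms of $n$. Put $\hat b_j=a_j\cdots a_s$, $\hat c_{s+1}=0$ and $\hat c_j=\hat b_j'+a_j\hat c_{j+1}$. By downward induction, $b_j-\hat b_j$ and $c_j-\hat c_j$ are $O(\eps)$. Moreover,
\[ \hat c_1/\hat b_1=\sum_j\hat b_j'/\hat b_j=q'/q . \]
With $k=\deg b_1$, the coefficient of $x^{k-1}$ is $\deg q$ in $\hat c_1$ and $n+O(\eps)$ in $c_1$. So $\deg q=n$ for small $\eps$.

The operator $Lf=\hat b_1f'-\hat c_1f$ satisfies $Lq=0$ and $Lp=O(\eps)$. For $i<n$, the leading term of $Lx^i$ is $(i-n)x^{i+k-1}\neq0$. Thus $L(p-q)=O(\eps)$ contains a triangular system for the coefficients of $p-q$, with bounded entries and a nonzero integer diagonal. \qed

The exponent one cannot be exceeded, since the exact recursion for a polynomial $q$ leaves residuals of size $O(\|p-q\|)$ for $p$.

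\section{The smallest singular value}

\subsection{Remarks on previous work}

Singular values were introduced into GCD computation by Corless, Gianni, Trager and Watt \cite{corless}. Emiris, Galligo and Lombardi \cite{emiris} certify the degree of an approximate GCD of a pair under a gap condition on the singular values. Janovitz-Freireich, R\'onyai and Sz\'ant\'o \cite{janovitz} use matrices of traces, as we do, and show that tight root clusters produce small singular values. We need the converse direction, without a gap condition. The \L ojasiewicz inequalities of Dinh and Pham \cite{dinh} cover general polynomial matrices, with exponents that are exponentially small in the dimensions.

\subsection{The backward error bound}

\begin{theorem}\label{thm:svd}
Let $2\le k<n$, $m=n-k$, and
\[ \mu=\max\Big\{\frac{m+3}{3},\ \frac{n+k-1}{k+1}\Big\},\qquad \mu^*=\frac{2k}{k+1}. \]
Then $\dist(p,\Delta_k)\le C(n)\,\vs_k(p)^{1/\mu}$ for all $p\in\Pn$. For $p\in\Pn$ with only real roots, the same holds with $\mu^*$ in place of $\mu$. Neither exponent can be increased.
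\end{theorem}

In both statements, the members of $\Delta_k$ may have complex roots. For the real case we use $\E^*(f,g)=\max_{f(z)=0}\om{g(z)}^2$.

\begin{lemma}\label{lem:svd}
Let $f,g\in\Oo[x]$ be monic of degrees $1\le r\le n$ and $1\le h\le k$, and let $j=\max\{h,r-m\}$. Then
\[ \delta(f,\Delta_j)^{\mu}\le\E(f,g)\qquad\mbox{and}\qquad\delta(f,\Delta_j)^{\mu^*}\le\E^*(f,g). \]
\end{lemma}

{\em Proof.} Note that $j\le k$. We prove the first inequality by induction on $r+h$. It is trivial if $j\ge r$, if $\E(f,g)=1$, or if $fg$ has only one distinct root. For $h=1$ it follows from Lemma \ref{lem:E}(b).

Suppose that the roots of $fg$ have at least two limits. For each $c$ with $r_c=\deg f_c\ge1$ we have $\E(f_c,g_c)\le\E(f,g)<1$, and so $h_c=\deg g_c\ge1$. By induction, there is a monic $q_c$ with $\om{f_c-q_c}^\mu\le\E(f,g)$ that has at most $r_c-\min\{m,(r_c-h_c)_+\}$ distinct roots. Since $\sum_c(r_c-h_c)_+\ge r-h$, the product of the $q_c$ has at most $r-\min\{m,r-h\}=j$ distinct roots. This proves the inequality.

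If all the roots have the same limit, translate and rescale as in Case 3 of Lemma \ref{lem:chain}. Then $f=F^{[t]}$ and $g=G^{[t]}$, and the inequality holds for $(F,G)$. Here $2\le h\le j\le k$. The quotient $(2j+m-1)/(j+1)$ is monotone in $j$, and its values at $j=2$ and $j=k$ are the two numbers defining $\mu$. Hence $r+h-1\le2j+m-1\le\mu(j+1)$. Lemmas \ref{lem:scale} and \ref{lem:E}(a) give
\[ \delta(f,\Delta_j)^\mu\le\om t^{\mu(j+1)}\E(F,G)\le\om t^{r+h-1}\E(F,G)\le\E(f,g). \]

The second inequality follows by the same induction, with no separate case for $h=1$. In the splitting step, use $\E^*(f_c,g_c)\le\E^*(f,g)$ and $\E^*(f_c,1)=1$. In the rescaling step, use $\E^*(f,g)=\om t^{2h}\E^*(F,G)$ and $2h\le2j\le\mu^*(j+1)$. \qed

{\em Proof of the bounds in Theorem \ref{thm:svd}.} A sequence of counterexamples to the first bound gives $p,v,w\in\Oo[x]$ with $\deg v\le k$, $\max\{\om v,\om w\}=1$ and
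\[ \eps=\om{vp'-wp}<\delta(p,\Delta_k)^\mu\le1 . \]
Since $\om p=\om{p'}=1$, we must have $\om v=1$. Write $v=gb$, where the monic $g$ collects the roots of $v$ that lie in $\Oo$. For $y\notin\Oo$ and $z\in\Oo$ we have $\om{z-y}=\om{x-y}$, and so $\om{b(z)}=\om b=1$. By Lemma \ref{lem:E}(c), $\E(p,g)=\E(p,v)\le\eps$. In particular $g\ne1$. Lemma \ref{lem:svd} with $r=n$ and $j=k$ gives the contradiction $\delta(p,\Delta_k)^\mu\le\eps$.

If the roots are real, let $\bar g$ have the conjugate coefficients. Then $T_p(g\bar g)=\sum|g(z)|^2$ is a sum of nonnegative sequences. Hence $\E^*(p,g)=\om{T_p(g\bar g)}\le\E(p,g)$, and the same argument applies with $\mu^*$. \qed

\subsection{Sharpness of the exponents}

Suppose that $P$ is $j$-remote of degree $j+m$, where $j\le k$, and that a monic $V$ of degree $j$ satisfies the hypothesis of Lemma \ref{lem:ex}(a). Take $g$ as in Lemma \ref{lem:ex}(b), with roots in the unit disc. For $p_t=gP^{[t]}$ and $v=gV^{[t]}$, we have $vp_t'\bmod p_t=O(t^N)$ and $\|v\|\ge1$. Thus
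\[ \vs_k(p_t)=O(t^N),\qquad \dist(p_t,\Delta_k)\ge ct^{j+1}, \]
and no exponent above $(j+1)/N$ is valid. Three choices cover all cases.

{\em First choice: $j=2$, $N=m+3$.} Let $P$ have degree $m+2$ and power sums $\sigma_1=\dots=\sigma_{m+2}=\frac12$, and let $V=x(x-1)$. By Lemma \ref{lem:ex}(c), $P$ is $2$-remote. This settles $m\ge3$, where $\mu=(m+3)/3$.

{\em Second choice: $j=k$, $N=2k$.} The first $k+1$ power sums of the members of $\Delta_k$ lie in an algebraic hypersurface of $\C^{k+1}$. The polynomials with $n$ simple real roots form an open subset of $\mathbb R^n$, so one of them, $P$, is $k$-remote. Let $V$ be the monic orthogonal polynomial of degree $k$ for the counting measure on its roots. This settles the real case, and also $m=1$, where $\mu=\mu^*$.

{\em Third choice: $m=2$, $j=k$, $N=n+k-1$.} The monic Chebyshev polynomial of degree $n\ge4$ has simple real critical points $\zeta_1,\dots,\zeta_{n-1}$, of which at least two, say $\zeta_1$ and $\zeta_2$, are local minima. The Jacobian of the critical values with respect to the coefficients of $1,\dots,x^{n-2}$ is a Vandermonde matrix, so these values can be varied independently.

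We obtain a continuous family of real polynomials $F_\eta$, for small $\eta\ge0$, whose values at the two minima are $\gamma$ and $\gamma+\eta$. Their other critical values are fixed, distinct, and different from $\gamma$. We keep the notation $\zeta_i$ for their critical points. For $\gamma<c<\gamma+\eta$, put
\[ P=F_\eta-c,\qquad \alpha_i=\frac1{P(\zeta_i)P''(\zeta_i)} . \]
As $c$ crosses this interval, $\sum\alpha_i$ runs from $-\infty$ to $+\infty$. Choose $c$ with $\sum\alpha_i=0$. As $\eta\to0$, we have $\alpha_2\to\infty$, while $\alpha_i$ stays bounded for $i\ge3$. Hence $\sum\alpha_i\zeta_i=\alpha_2(\zeta_2-\zeta_1)+O(1)\ne0$ for small $\eta$.

The polynomial $W=P'\sum\alpha_i/(x-\zeta_i)$ therefore has degree exactly $n-3$, and $W(\zeta_i)P(\zeta_i)=1$ for all $i$. So $(WP-1)/P'$ is a polynomial of degree $n-2=k$. Let $V$ be its monic multiple. Then $VP'\bmod P$ is constant, and (\ref{series}) gives $T_P(Vx^a)=0$ for $a<n-1$, as required.

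Finally, a polynomial $Q$ that shares the first $k+1=n-1$ power sums of $P$ differs from $P$ by a constant. The critical points of $P$ are simple and have distinct values, so $Q$ has at least $n-1$ distinct roots. Thus $P$ is $k$-remote. \qed

\section{Examples of high degree}

\subsection{The effect of a negative multiplicity}\label{sec:70}

Let $p=\sum_{i=0}^nt^ix^{n-i}=(x^{n+1}-t^{n+1})/(x-t)$, and
\[ u=\sum_{i=0}^{n-2}(i+1)t^ix^{n-2-i},\qquad v=x(x-t),\qquad w=nx-(n+1)t . \]
Direct multiplication gives
\[ p-uv=nt^{n-1}x+t^n,\qquad p'-uw=n^2t^{n-1},\qquad vp'-wp=(n+1)t^{n+1}. \]
For $n=70$ and $t=\frac12$, we get $\vs_2(p)<10^{-21}$ and $\rho_{(2,68)}(p)<10^{-17}$, while $\|p\|\approx1.15$. The default thresholds in \cite{zeng05} are $10^{-8}$ and $10^{-10}$.

Nevertheless, $\dist(p,\Delta_2)>0.01$. Indeed, let $q$ be monic with $\|p-q\|\le0.01$. Newton's identities give
\[ |\sigma_1(q)+\tfrac12|\le0.01,\qquad|\sigma_2(q)+\tfrac14|\le0.031,\qquad|\sigma_3(q)+\tfrac18|\le0.061 . \]
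The power sums about the centroid are $\hat\sigma_2=\sigma_2-\sigma_1^2/n$ and $\hat\sigma_3=\sigma_3-3\sigma_1\sigma_2/n+2\sigma_1^3/n^2$. They satisfy $|\hat\sigma_2+\frac14|<0.04$ and $|\hat\sigma_3+\frac18|<0.07$, so their arguments are within $10^\circ$ and $35^\circ$ of $180^\circ$. Hence $\hat\sigma_3^2/\hat\sigma_2^3$ is not a nonnegative real number. For $q\in\Pi_{[\ell_1,\ell_2]}$, however, this ratio equals $(\ell_1-\ell_2)^2/(n\ell_1\ell_2)$.

\subsection{The effect of a growing degree}\label{sec:large}

The preceding polynomial is within $2^{-j}$ of a polynomial with at most $j+1$ distinct roots, as truncation shows. One might hope that a small residual always gives roughly the right count in this weaker sense. It does not. In the next theorem, $p$ is normalized by its size and is not required to be monic.

\begin{theorem}\label{thm:large}
Fix an even $k\ge2$ and $0<\beta<1$. There is $c>0$ such that, for all sufficiently large $n$, there are polynomials $p=uv$ and $w$, with $\deg p=n$, $\deg v=k$, $\deg w<k$ and $v,w$ coprime, having the following properties.
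\begin{itemize}
\item[\em (a)] Each of $\|p'-uw\|$, $\vs_k(p)$ and $\max_{|x|=1}\big||p(x)|-1\big|$ is at most $\exp(-n^\beta)$.
\item[\em (b)] Every polynomial $q$ of degree at most $n$ with $|q-p|\le\frac14$ on the unit circle has at least $c\,n^{(1-\beta)k/(k+1)}$ distinct roots. This applies, in particular, if $\|q-p\|\le1/(4\sqrt{n+1})$.
\end{itemize}
\end{theorem}

For $k=2$, our $p$ approximates $\big((2x-1)/(2-x)\big)^{N}$ with $N$ slightly below $n/3$. Its two apparent multiplicities are $N$ and $-N$.

\medskip
{\em Proof.} Constants depend only on $k$ and $\beta$, and $\int$ denotes the mean over the unit circle. Put
\[ \tau=n^{-(1-\beta)/(k+1)},\qquad v=\big((x-\tfrac12)(x-2)\big)^{k/2},\qquad Y=\frac{(x-1)^k}{v}. \]
Then $n\tau^{k+1}=n^\beta$, $Y(0)=1$ and $Y(1/x)=Y(x)$. On the unit circle,
\[ Y(e^{i\theta})=\phi(\theta)^k\in[0,\tfrac89],\qquad\mbox{where}\quad\phi(\theta)=\frac{\sqrt8\,\sin(\theta/2)}{\sqrt{5-4\cos\theta}} . \]
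The function $\phi$ is periodic, analytic in a strip, and real on the real axis. Since $k$ is even, $\re(a+i)^k$ is bounded below for real $a$, and so $\re(a+ib)^k\ge-C|b|^k$ for real $a,b$. Consequently there is $B\ge2$ such that, near the unit circle,
\begin{equation}\label{flat}
\re Y(x)\ge-B\,\big|\log|x|\big|^k .
\end{equation}

{\em Construction of $p$.} Choose $\nu\in[2Bn\tau^k,\,2Bn\tau^k+9]$ so that, with $A=n-\nu$, the number $A\int(1-Y)$ is an integer. For large $n$ we have $A\ge n/2$. The equations
\[ xF'/F=A(1-Y),\qquad F(1)=1 \]
then define a single-valued analytic function on $\frac12<|x|<2$, with $|F|=1$ on the unit circle. We have $F'/F=w/v$ for the polynomial $w=A(v-(x-1)^k)/x$, which does not vanish at $\frac12$ or $2$.

Let $\eta=\exp(-2n^\beta)$. Integrating along radii, and using (\ref{flat}) outside the circle and $\re(1-Y)\ge\frac1{10}$ inside it, we find for large $n$
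\begin{align*}
|F(x)/x^n|&\le\exp(-\nu\tau+Bn\tau^{k+1})\le\eta &&\mbox{on } |x|=e^{\tau},\\
|F(x)|&\le\exp(-A\tau/10)\le\eta &&\mbox{on } |x|=e^{-\tau}.
\end{align*}
So the Laurent coefficients of $F/v=\sum\gamma_ax^a$ satisfy $|\gamma_a|\le C\eta\min\{e^{\tau a},e^{\tau(n-a)}\}$. Let $u=\sum_{a=0}^{n-k}\gamma_ax^a$, replacing the top coefficient by $\eta$ if it is zero. Since $1/\tau\le n$, the difference $R=F/v-u$ satisfies $n|R|+|R'|\le Cn^2\eta$ on the unit circle. For $p=uv$,
\[ p-F=-Rv,\qquad p'-uw=Rw-(Rv)',\qquad vp'-wp=v(p'-uw). \]
All three are $O(n^2\eta)$ on the circle, which proves (a).

{\em Location of the roots of $q$.} Put $g(x)=x^nq(1/x)$ and $G(x)=x^nF(1/x)$. On the unit circle,
\[ |G|=1,\qquad|g-G|\le\tfrac12,\qquad xG'/G=\omega:=\nu+AY . \]
Thus $g=Ge^\psi$ near the circle, with $\psi$ analytic and $|\psi|<1$ on the circle. Let $z_i$ be the distinct roots of $g$ in the open unit disc, let $\ell_i$ be their multiplicities, and put $r_i=1-|z_i|$. For every polynomial $f$, the argument principle and an integration by parts give
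\begin{equation}\label{quad}
\Big|\sum_i\ell_if(z_i)-\int f\omega\Big|=\frac1{2\pi}\Big|\oint f'\psi\,dx\Big|\le\int|f'| .
\end{equation}
Taking $f=1$ yields $\sum\ell_i=\int\omega\ge c_1n$.

Next, let $J$ be the generalized Jackson kernel proportional to $\big(\sin(M\theta/2)/\sin(\theta/2)\big)^{k+2}$, with $M=\lceil1/\tau\rceil$ and $\int J=1$. It is a nonnegative trigonometric polynomial of degree $D\le C/\tau$. For $|\theta|\le\pi$ we have $J\le CM(1+M|\theta|)^{-k-2}$ and $Y\le C|\theta|^k$. Hence $\int J\omega\le Cn\tau^k$.

Let $f=1+2\sum_{a=1}^D\hat J_ax^a$, where the $\hat J_a$ are the Fourier coefficients, so that $\re f=J$ on the circle. Then $xf'$ is the convolution of $J$ with $2\sum_{a=0}^{2D}(D-|a-D|)x^a$, whose modulus is $2D$ times a Fej\'er kernel. So $\int|f'|\le2D\le Cn\tau^k$. Harnack's inequality gives $\re f(z_i)\ge r_i/2$, and the real part of (\ref{quad}) yields
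\begin{equation}\label{depth}
\sum_i\ell_ir_i\le Cn\tau^k .
\end{equation}

{\em Counting the roots.} Let $x_i$ be a point of the circle nearest to $z_i$. We have $|g(x_i)|\ge\frac12$, and $|g(x)|\le\frac32\max\{1,|x|\}^n$ everywhere by the maximum principle. Jensen's formula on the disc of radius $2r_i$ about $x_i$ gives $2^{\ell_i}\le3(1+2r_i)^n$, so that $\ell_i\le2+3nr_i$. With (\ref{depth}),
\[ \sum_i\ell_i^2\le2n+Cn^2\tau^k\le C'n^2\tau^k . \]
By the Cauchy--Schwarz inequality, the number of the $z_i$ is at least
\[ \Big(\sum\ell_i\Big)^2\Big/\sum\ell_i^2\ \ge\ c_2\tau^{-k}. \]
The reciprocal of each nonzero $z_i$ is a root of $q$, and (b) follows. \qed

We do not know whether the power $k/(k+1)$ in Theorem \ref{thm:large} can be increased.

\end{document}
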